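\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{\bf Sharp bounds for ordered moderators under priming and post-treatment bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moderator measured after treatment may respond to the treatment, and one measured before treatment may prime the outcome. Blackwell, Brown, Hill, Imai and Yamamoto derived sharp bounds on the treatment--moderator interaction when the moderator and the outcome are binary and there are no covariates. We remove all three restrictions. When measurement moves the moderator in one direction and its baseline distribution is identified, one explicit formula gives sharp bounds on the interaction slope and on the effect in any subgroup. We determine exactly which contrasts this formula bounds sharply. Priming monotonicity can be added in closed form for both ends of the bound if either variable is binary, and we show that one end otherwise has no extremal population. The new bounds can identify the sign of an interaction that the binary bounds leave open. We also give a sensitivity analysis and a finite-sample confidence set.
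\end{abstract}

\section{Introduction}

Many survey experiments ask whether a treatment works differently for people who hold different attitudes. These attitudes are usually recorded on ordered scales, such as a seven-point party identification item or an index of racial resentment. The researcher must decide where in the questionnaire to place them. Early placement can change how respondents react to the treatment (Klar, Leeper and Robison 2020). Late placement lets the treatment change the answers, so that conditioning on them biases the comparison (Montgomery, Nyhan and Torres 2018).

Blackwell, Brown, Hill, Imai and Yamamoto (2025), henceforth BBHIY, treat this dilemma as a problem of partial identification. Their central results are sharp bounds on the interaction in the post-test design under randomization alone, under moderator monotonicity, and under monotonicity with a stable moderator (their Propositions 3--5).\footnote{We use the numbering of the August 2024 version of arXiv:2306.01211.} For the design that randomizes the placement of the moderator, they compute bounds numerically. All of these bounds require a binary moderator and a binary outcome. None uses covariates, and their supplement notes that bounding each conditional effect with covariates and then subtracting is not sharp.

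In this paper, we derive sharp bounds for ordered moderators, real-valued outcomes and arbitrary covariates. We first extend the randomization-only and monotonicity-only bounds to any integer scale (Proposition~\ref{p:unknown}). Our main result, Proposition~\ref{p:main}, covers the case in which the baseline distribution of the moderator is identified. The moderator may then be discrete or continuous. We give a formula for the sharp bounds on every joint probability of the true moderator and the unprimed outcome. We then show that a single population attains all the bounds needed for a contrast, provided the outcome is binary or the weights of the contrast satisfy a simple order condition. The condition is necessary, and it holds for the interaction slope and for every subgroup effect.

Next, we add priming monotonicity in the randomized placement design (Proposition~\ref{p:both}). A population with the greatest association between moderator and outcome always exists, and we give its distribution. A population with the least association is guaranteed to exist if and only if one of the two variables is binary. We also relax monotonicity (Proposition~\ref{p:sens}) and estimate the bounds at a root-$n$ rate that does not depend on the number of scale points (Proposition~\ref{p:inf}).

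Several lines of work are close to ours. With a binary moderator of known distribution, the bounds are the trimming bounds of Horowitz and Manski (1995) and Lee (2009), which Semenova (2025) develops with covariates. Without an order restriction, the problem is that of Cross and Manski (2002). Kroft, Mourifi\'e and Vayalinkal (2024) and Kwon and Roth (2024) allow a multivalued intermediate variable, but bound effects within strata defined by both of its potential values. Ji, Lei and Spector (2023) and Semenova, Khandamiryan and Korobka (2026) express broad classes of covariate-assisted bounds through conditional linear or transport programs. Our contribution is to solve the programs that arise here and to determine when the solutions can be combined.

Mathematically, the closest results are those of Arnold, Molchanov and Ziegel (2020) and Nutz and Wang (2022) on two ordered random variables with given marginals. Their extremal distribution is the case of Proposition~\ref{p:main} in which the outcome equals the post-test moderator and the weights are increasing. Our proofs use Hoffman's (1963) condition for a greedy rule to solve a transportation problem (see also Adler, Hoffman and Shamir 1993). The rules we use are relatives of Smith's (1956) backward scheduling rule and of the planar matching rule of Karp, Luby and Marchetti-Spaccamela (1984).

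Section~\ref{s:mot} shows what dichotomizing a moderator can cost. Section~\ref{s:setup} sets out the framework, Section~\ref{s:main} states the results, and Section~\ref{s:ex} applies them to the example. The proofs are in the Appendix.

\section{Motivating Example}\label{s:mot}

BBHIY reanalyze an experiment by Horowitz and Klaus (2020), in which a campaign speech about land may matter more to voters who feel insecure about their land rights. Table~\ref{t:ex} shows a hypothetical post-test experiment of this kind with a three-point insecurity scale. Suppose that the control speech leaves reported insecurity unchanged and that the treatment speech can only raise it.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
& \multicolumn{3}{c}{Control} & \multicolumn{3}{c}{Treatment}\\
Reported insecurity & 0 & 1 & 2 & 0 & 1 & 2\\
\midrule
Supports the candidate & 0.20 & 0.04 & 0.16 & 0.10 & 0.03 & 0.37\\
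Does not support & 0.30 & 0.06 & 0.24 & 0.15 & 0.27 & 0.08\\
\bottomrule
\end{tabular}
\caption{Population shares within each arm of a hypothetical experiment.}\label{t:ex}
\end{table}

Compare the effect among insecure voters (levels 1 and 2) with the effect among secure voters. After we merge levels 1 and 2, the narrowest bounds of BBHIY for this difference are $[-0.40,0.60]$. The merged data imply only that $50-35=15$ percent of the population are insecure and would support the candidate under treatment.

The full scale says more. The 40 percent who are truly at level 2 must all report level 2 under treatment, and only 8 percent of treated respondents report level 2 without supporting the candidate. So at least 32 percent are insecure supporters. For the same quantity and the same data, the sharp bounds are $[0.28,0.60]$.

\section{Designs and Quantities of Interest}\label{s:setup}

We follow the notation of BBHIY and drop the unit subscript. The binary treatment is $T$, and $Z$ indicates whether the moderator is measured before ($Z=0$) or after ($Z=1$) treatment. The true moderator is $M^*$, and its post-test measurement under treatment $t$ is $M(t)$. Both lie in a Borel set $\cM\subseteq\mathbb R$. The unprimed outcome is $Y^*(t)$, which has finite variance, and the primed outcome is $Y(t)$. We observe $(M,Y)=(M^*,Y(T))$ if $Z=0$ and $(M,Y)=(M(T),Y^*(T))$ if $Z=1$. We also observe covariates $X\in\mathbb R^d$ that are unaffected by $T$ and $Z$. The post-test design sets $Z=1$ for everyone, and the randomized placement design uses both values.

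\begin{assumption}[Randomization]\label{a:rand}
Given $X$, the pair $(T,Z)$ is independent of all the potential variables, and each pair used by the design has positive probability.
\end{assumption}

Conditional on $X$, let $\nu_t$ be the law of $(M(t),Y^*(t))$, let $\lambda_t$ be the law of $(M^*,Y(t))$, and let $\mu$ be the law of $M^*$. The post-test arms identify $\nu_t$, and the pre-test arms identify $\lambda_t$ and $\mu$. Inside $\nu_t(\cdot)$ and $\lambda_t(\cdot)$, the letters $M$ and $Y$ denote the two coordinates. We suppress the dependence on $X$, and $\E$ applied to such a quantity averages over $X$. The average effect $\tau=\E[Y^*(1)-Y^*(0)]$ and the probabilities $R_t(y)=\P(Y^*(t)>y)$ are identified in both designs.

A \emph{score} is a Borel function $w$ on $\cM$ with $\E\,w(M^*)^2<\infty$. Our quantities of interest are
\[
\delta_w=\Cov\{w(M^*),\,Y^*(1)-Y^*(0)\}.
\]
The score $w(m)=m/\Var(M^*)$ gives the \emph{interaction slope} $\delta$, which for a binary moderator is the interaction of BBHIY. Write $\tau(A)$ for the average effect given $M^*\in A$. The score $\1_A/\P(M^*\in A)$ gives $\tau(A)-\tau$, and the difference of two such scores gives $\tau(A)-\tau(A')$.

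A \emph{population} is a joint law of $X$ and the potential variables. It is \emph{admissible} if it satisfies the maintained assumptions and reproduces the observed distribution. We suppose throughout that one exists. Sharp bounds are the infimum and supremum over admissible populations. The substantive assumptions are those of BBHIY, applied to ordered variables.

\begin{assumption}[Moderator Monotonicity]\label{a:mono} $M(t)\ge M^*$ for $t=0,1$.\end{assumption}
\begin{assumption}[Stable Moderator under Control]\label{a:stab} $M(0)=M^*$.\end{assumption}
\begin{assumption}[Priming Monotonicity]\label{a:prime} $Y(t)\ge Y^*(t)$ for $t=0,1$.\end{assumption}

\section{Nonparametric Analysis with Ordered Moderators}\label{s:main}

\subsection{Post-test Design}

We begin without Assumption~\ref{a:stab}, so that $\mu$ is unknown. Let $\cM=\{0,\dots,K-1\}$ and consider populations with $\Var(M^*)>0$. Call a response \emph{eligible} if it could come from someone with $M^*\ge1$. Under randomization alone every response is eligible, and under Assumption~\ref{a:mono} the eligible responses are those with $M\ge1$. Let $c(X)$ be the smaller of the two arms' conditional probabilities of an eligible response.

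Given $X$, sort the eligible treated outcomes in decreasing order and the eligible control outcomes in increasing order. Let $y_1^{\downarrow}(v)$ and $y_0^{\uparrow}(v)$ be the outcomes reached after probability mass $v$. With $V$ uniform on $(0,1)$ and independent of $X$, define
\[
\Delta=y_1^{\downarrow}(V)-y_0^{\uparrow}(V)-\tau\qquad\text{on the event }\{V<c(X)\}.
\]
Let $G(q)$ be the integral of $\Delta$ over the part of this event, of probability $q$, on which $\Delta$ is largest.

\begin{proposition}[Sharp Bounds with an Unknown Moderator Distribution]\label{p:unknown}
In the post-test design under Assumption~\ref{a:rand}, with or without Assumption~\ref{a:mono}, let
\[
\bar\delta=\sup\Big\{\frac{G(q)}{q(1-q)}:\ 0<q<1,\ q\le\E\,c(X)\Big\}.
\]
(a) If $K=2$ or $\bar\delta\ge0$, then $\bar\delta$ is the sharp upper bound on $\delta$. Otherwise $\delta<0$ in every admissible population. Lower bounds follow by replacing $Y$ with $-Y$.

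(b) Under Assumption~\ref{a:rand} alone, the sharp bounds are $\pm\bar\delta$. For a binary outcome, let $P_t(X)=\nu_t(Y=1)$, $a=\E\min\{P_1(X),1-P_0(X)\}$ and $b=\E\min\{1-P_1(X),P_0(X)\}$. If $a,b>0$, then
\[
\bar\delta=1+\max\Big\{\frac{a}{1-b},\ \frac{b}{1-a}\Big\}.
\]
\end{proposition}

Without covariates, the last display is the upper bound in Proposition 3 of BBHIY.\footnote{The lower bound printed there is never above $-2$, and should be the negative of the upper bound. In the lower bound of their Proposition 4, the second maximum should be a minimum.} By Jensen's inequality, covariates can only reduce $a$ and $b$, and hence the bound. Under randomization alone, however, no covariate can identify the sign of $\delta$.

\subsubsection{Narrowing the Bounds When the Moderator Distribution Is Identified}

Assumption~\ref{a:stab} identifies $\mu$ from the control arm. Randomized placement identifies it without that assumption. In either case define, for $u\in[-\infty,\infty]$,
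\[
S(u)=\mu((u,\infty)),\qquad W_t(u)=\nu_t(M>u)-S(u).
\]
Under Assumption~\ref{a:mono}, $W_t(u)$ is the share of respondents whom post-test measurement moves across the point $u$. For Borel sets $A$ of moderator values and $B$ of outcomes, let
\begin{align}
L_t(A,B)&=\sup\sum_j\big\{\mu(A\cap I_j)-\nu_t(M\in I_j,\,Y\notin B)-W_t(b_j)\big\},\label{e:L}\\
U_t(A,B)&=\mu(A)-L_t(A,B^c).\nonumber
\end{align}
The supremum runs over finite, possibly empty, families of disjoint intervals $I_j=(a_j,b_j]$, whose endpoints may be infinite. Each term counts respondents in $A\cap I_j$ who must have an outcome in $B$. The only ways to avoid this are to stay in $I_j$ with an outcome outside $B$, or to be moved past $b_j$.

For $A=(m,\infty)$, one interval suffices (Appendix~\ref{app:main}), and
\begin{equation}\label{e:upper}
\begin{aligned}
L_t(A,B)&=\sup_{m\le u\le\infty}\{S(u)-\nu_t(M>u,\,Y\notin B)\},\\
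U_t(A,B)&=\inf_{m\le u\le\infty}\{\nu_t(M>u,\,Y\in B)+S(m)-S(u)\}.
\end{aligned}
\end{equation}
Dichotomizing the moderator at $m$ amounts to using only $u=m$ and $u=\infty$.

For a score $w$, put $A_s=\{w>s\}$ and $B_y=(y,\infty)$, and define
\begin{equation}\label{e:delta}
\delta_U(w)=\iint\Big\{\E\big[U_1(A_s,B_y)-L_0(A_s,B_y)\big]-\P(M^*\in A_s)\big[R_1(y)-R_0(y)\big]\Big\}\,ds\,dy.
\end{equation}
Define $\delta_L(w)$ by exchanging $U$ and $L$. These expressions combine a separate worst case at each $(s,y)$, so they are sharp only if the worst cases are compatible.

Call $w$ a \emph{record score} if there are no $m',m''<m$ in $\cM$ with $w(m')<w(m)<w(m'')$. As one reads up the scale, each value of such a score sets or ties a record high or a record low.

\begin{proposition}[Sharp Bounds under Moderator Monotonicity]\label{p:main}
Suppose that Assumptions~\ref{a:rand} and~\ref{a:mono} hold, in the randomized placement design or in the post-test design with Assumption~\ref{a:stab}.

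(a) For all Borel $A$ and $B$, the sharp bounds on $\P(M^*\in A,\,Y^*(t)\in B)$ are $\E L_t(A,B)$ and $\E U_t(A,B)$.

(b) For every score, $\delta_L(w)\le\delta_w\le\delta_U(w)$. If $w$ is a record score, or if the outcome is binary, then a single admissible population attains $\E U_t(A_s,B_y)$ for all $s$ and $y$, and another attains $\E L_t(A_s,B_y)$ for all $s$ and $y$. In these cases the identified set for $\delta_w$ is $[\delta_L(w),\delta_U(w)]$.

(c) If $w$ is not a record score, there is an observed distribution with a three-valued outcome for which $\delta_U(w)$ is not sharp.
\end{proposition}

All monotone scores and all two-valued scores are record scores. The proposition therefore gives sharp bounds on the interaction slope, on the difference between the top and the bottom of the scale, and on $\tau(A)$ and $\tau(A)-\tau(A^c)$ for any $A$. With a binary outcome, it bounds every linear contrast of conditional effects sharply. When both variables are binary and $X$ is absent, it reduces to Propositions 4 and 5 of BBHIY, the former with $\P(M^*=1)$ given.

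For an increasing score, the population that attains $U_t$ is easy to describe. Work down the scale, and give each true moderator value the highest outcomes still unassigned among respondents who reported at least that value.

\subsubsection{Sensitivity Analysis for Violations of Monotonicity}

Researchers may believe that monotonicity fails for a few respondents. Caps on the share of violators have been used in related problems by Kwon and Roth (2024) and Semenova, Khandamiryan and Korobka (2026). For a high--low comparison, such a cap changes our formulas very little.

\begin{proposition}[Sharp Bounds with Limited Violations]\label{p:sens}
In the setting of Proposition~\ref{p:main}, suppose that there are no covariates and that $W_0,W_1\ge0$. Replace Assumption~\ref{a:mono} with $\P(M(t)<M^*)\le\epsilon_t$, where $\epsilon_0=0$ under Assumption~\ref{a:stab}. Let $A=(m,\infty)$ with $0<S(m)<1$. The sharp bounds on $\tau(A)-\tau(A^c)$ are obtained from \eqref{e:delta} by replacing $U_t$ and $L_t$ with
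\[
\min\{U_t+\epsilon_t,\ S(m),\ R_t(y)\}\quad\text{and}\quad\max\{L_t-\epsilon_t,\ 0,\ S(m)+R_t(y)-1\}.
\]
\end{proposition}

\subsection{Randomized Placement Design}

We now add priming monotonicity, which makes the pre-test outcomes informative. Each respondent's post-test pair $(M(t),Y^*(t))$ must then lie weakly to the right of, and weakly below, the pre-test pair $(M^*,Y(t))$. The pair we want takes one coordinate from each. This is an instance of transport under a two-dimensional cone constraint, a class of problems that Nutz and Wang (2022) leave open.

A \emph{staircase} is a finite, possibly empty, union of quadrants $\{(m,y):m>u,\ y\le v\}$, where $u$ and $v$ are rational or infinite. If a respondent's pre-test pair lies in a staircase $D$, so does the post-test pair. Define
\begin{align*}
\bar U_t(m,y)&=\inf_D\big\{\lambda_t(M>m,\ (M,Y)\notin D)+\nu_t(Y>y,\ (M,Y)\in D)\big\},\\
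\bar L_t(m,y)&=\max\Big\{\sup_u\big[S(u)-\nu_t(M>u,Y\le y)-\lambda_t(u<M\le m,Y>y)\big],\\
&\qquad\qquad\ \sup_v\big[\nu_t(Y>v)-\lambda_t(M\le m,Y>v)-\nu_t(M>m,v<Y\le y)\big]\Big\},
\end{align*}
where $u$ and $v$ range over $[-\infty,\infty]$.

\begin{proposition}[Sharp Bounds under Both Monotonicity Assumptions]\label{p:both}
In the randomized placement design under Assumptions~\ref{a:rand}, \ref{a:mono} and~\ref{a:prime}, the probability $H_t(m,y)=\P(M^*>m,\,Y^*(t)>y)$ lies between $\E\bar L_t(m,y)$ and $\E\bar U_t(m,y)$.

(a) A single admissible population attains $\E\bar U_t(m,y)$ for all $m$ and $y$.

(b) If the moderator or the outcome is binary, a single admissible population attains $\E\bar L_t(m,y)$ for all $m$ and $y$. For every nondecreasing score, the identified set for $\delta_w$ is then obtained by using $\bar U_t$ and $\bar L_t$ in \eqref{e:delta}, with left limits in $m$ when $A_s=\cM\cap[m,\infty)$.

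(c) If both variables take three values, there are observed distributions for which no admissible population minimizes $H_t(m,y)$ for all $m$ and $y$.
\end{proposition}

Part (b) gives a closed form for the program that BBHIY solve numerically under these assumptions. The proof treats the arms separately, so the direction of priming may differ between them. Under Assumption~\ref{a:stab}, $H_0$ is identified. Part (a) then gives the sharp upper bound on $\delta_w$ for any nondecreasing score and any scales. If priming lowers treated outcomes instead, applying it to $-Y$ gives the sharp lower bound.

For finite scales, the remaining endpoint is a small linear program. A law $\eta$ for $(M^*,Y^*(t))$ given $X$ is compatible with the data exactly when it has the moderator marginal of $\lambda_t$, has the outcome marginal of $\nu_t$, and satisfies, for all $m$ and $y$,
\[
\eta(M=m,Y>y)\le\lambda_t(M=m,Y>y),\qquad\eta(M>m,Y=y)\le\nu_t(M>m,Y=y).
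\]
These conditions are clearly necessary. If they hold, we can generate $Y(t)\ge Y^*(t)$ by a quantile coupling given $M^*$, and $M(t)\ge M^*$ by a quantile coupling given $Y^*(t)$.

\subsection{Statistical Inference}

Formula \eqref{e:upper} can be evaluated even when the sample violates $W_t\ge0$, so estimation needs no tuning parameter. Consider the setting of Proposition~\ref{p:main} without covariates, with the moderator and the outcome scaled to $[0,1]$. Respondents are independent draws from the population, and we condition on their assignments. Let $n$ be the smallest size among the two post-test arms and the group that reveals $M^*$.

Let $N_L$ and $N_U$ be the bounds for the score $w(m)=m$, so that $\delta$ ranges over $[N_L,N_U]/\Var(M^*)$. Estimate them by putting empirical distributions into \eqref{e:upper} and \eqref{e:delta}, integrating over $[0,1]^2$. Let $\hat\sigma^2$ be the variance of the empirical distribution of $M^*$.

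\begin{proposition}[Finite-Sample Accuracy]\label{p:inf}
The estimators $\hat N_L$ and $\hat N_U$ have root mean squared error at most $8/\sqrt n$. Let $r=\{1+\sqrt{\log(5/\alpha)/2}\}/\sqrt n$. With probability at least $1-\alpha$, the whole identified set for $\delta$ lies in
\[
\big\{N/s:\ \hat N_L-8r\le N\le\hat N_U+8r,\ \ s>0,\ |s-\hat\sigma^2|\le2r\big\}.
\]
\end{proposition}

The guarantee holds for all distributions and all numbers of scale points, but its constants are too conservative for small surveys. Any fixed choice of $u$ in \eqref{e:upper}, which may depend on $m$, $y$ and $X$, gives a valid bound that is linear in the observed distributions. This is the form required by the sample-splitting method of Ji, Lei and Spector (2023), which also handles covariates.

\section{Numerical Example}\label{s:ex}

We return to Table~\ref{t:ex}, where $S(0)=0.5$ and $S(1)=0.4$. Support under control is unrelated to the moderator, so the high--low contrast equals $4H-1$, with $H=\P(M^*\ge1,Y^*(1)=1)$. Formula \eqref{e:upper} gives
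\[
\max\{0.15,\,0.32,\,0\}\le H\le\min\{0.40,\,0.47,\,0.50\},
\]
which yields the interval $[0.28,0.60]$. By Proposition~\ref{p:sens}, the contrast stays positive as long as fewer than 7 percent of respondents violate monotonicity under treatment. The same formula gives $\P(M^*=2,Y^*(1)=1)\in[0.32,0.37]$. Since $\E M^*=0.9$ and $\Var(M^*)=0.89$, the slope lies in $[0.19,0.32]/0.89\approx[0.21,0.36]$.

Now suppose that we add a pre-test treatment arm, in which supporters at the three levels make up shares $0.20$, $0.01$ and $0.39$. Each monotonicity assumption alone gives $H\le0.40$. The staircase $\{y\le0\}\cup\{m>1\}$ uses both and gives $H\le0.01+0.37$. The sharp bounds on the contrast become $[0.28,0.52]$. Intersecting the bounds from the two assumptions would miss this gain.

\section{Concluding Remarks}

Researchers need not dichotomize their measures to obtain sharp bounds under priming and post-treatment bias. The bounds remain explicit on ordered scales, and the full scale can settle a sign that the dichotomized data cannot.

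Some questions remain open. Our closed forms do not cover the sensitivity parameters of BBHIY, which cap the shares of respondents affected by placement in either direction. Propositions~\ref{p:main}(c) and~\ref{p:both}(c) identify cases in which pointwise bounds cannot be combined, and we have no closed form there. Efficient inference with continuous covariates is also left for future work.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adler, I., A. J. Hoffman and R. Shamir. 1993. Monge and feasibility sequences in general flow problems. \emph{Discrete Applied Mathematics} 44:21--38.
\item Arnold, S., I. Molchanov and J. F. Ziegel. 2020. Bivariate distributions with ordered marginals. \emph{Journal of Multivariate Analysis} 177.
\item Blackwell, M., J. R. Brown, S. Hill, K. Imai and T. Yamamoto. 2025. Priming bias versus post-treatment bias in experimental designs. \emph{Political Analysis} 33:361--377.
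\item Cross, P. J. and C. F. Manski. 2002. Regressions, short and long. \emph{Econometrica} 70:357--368.
\item Hoffman, A. J. 1963. On simple linear programming problems. \emph{Proceedings of Symposia in Pure Mathematics} 7:317--327.
\item Horowitz, J. and K. Klaus. 2020. Can politicians exploit ethnic grievances? \emph{Political Behavior} 42:35--58.
\item Horowitz, J. L. and C. F. Manski. 1995. Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63:281--302.
\item Ji, W., L. Lei and A. Spector. 2023. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\item Karp, R. M., M. Luby and A. Marchetti-Spaccamela. 1984. A probabilistic analysis of multidimensional bin packing problems. \emph{Proceedings of the 16th ACM Symposium on Theory of Computing}.
\item Klar, S., T. Leeper and J. Robison. 2020. Studying identities with experiments. \emph{Journal of Experimental Political Science} 7:56--60.
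\item Kroft, K., I. Mourifi\'e and A. Vayalinkal. 2024. Horowitz--Manski--Lee bounds with multilayered sample selection. arXiv:2409.04589.
\item Kwon, S. and J. Roth. 2024. Testing mechanisms. arXiv:2404.11739.
\item Lee, D. S. 2009. Training, wages, and sample selection. \emph{Review of Economic Studies} 76:1071--1102.
\item Lehmann, E. L. 1966. Some concepts of dependence. \emph{Annals of Mathematical Statistics} 37:1137--1153.
\item Massart, P. 1990. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18:1269--1283.
\item McDiarmid, C. 1989. On the method of bounded differences. \emph{Surveys in Combinatorics}, 148--188.
\item Montgomery, J. M., B. Nyhan and M. Torres. 2018. How conditioning on posttreatment variables can ruin your experiment and what to do about it. \emph{American Journal of Political Science} 62:760--775.
\item Nutz, M. and R. Wang. 2022. The directional optimal transport. \emph{Annals of Applied Probability} 32:1400--1420.
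\item Semenova, V. 2025. Generalized Lee bounds. arXiv:2008.12720.
\item Semenova, V., G. Khandamiryan and Y. Korobka. 2026. Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.
\item Smith, W. E. 1956. Various optimizers for single-stage production. \emph{Naval Research Logistics Quarterly} 3:59--66.
\end{list}
\normalsize

\appendix
\section{Proofs}

\subsection{Bounds with an unknown moderator distribution}

\begin{proof}[Proof of Proposition~\ref{p:unknown}]
Let $J$ be a binary variable that equals one only for respondents whose responses are eligible in both arms. Put $q(X)=\P(J=1\mid X)\le c(X)$ and $q=\E J$. A group of mass $q(X)$ has its largest treated total when it takes the highest eligible outcomes, and its smallest control total when it takes the lowest. Hence
\begin{equation}\label{e:J}
\Cov\{J,Y^*(1)-Y^*(0)\}\le\E[\Delta\1\{V<q(X)\}]\le G(q).
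\end{equation}
Since $\Delta$ is nonincreasing in $V$, the event defining $G(q)$ can be taken to be $\{V<q(X)\}$ for some $q(X)\le c(X)$. Given $X$, let $M^*=1$ with probability $q(X)$ and $M^*=0$ otherwise. Give the first group the highest eligible treated responses and the lowest eligible control responses, and give the second group the rest. This population is admissible and has $\delta=G(q)/\{q(1-q)\}$. So the sharp upper bound is at least $\bar\delta$.

In any admissible population, $M^*=\sum_{k=1}^{K-1}J_k$ with $J_k=\1\{M^*\ge k\}$, and \eqref{e:J} applies to each $J_k$. Therefore
\[
\Cov\{M^*,Y^*(1)-Y^*(0)\}\le\bar\delta\sum_k\Var(J_k).
\]
The $J_k$ are nonnegatively correlated, so $0<\sum_k\Var(J_k)\le\Var(M^*)$, with equality on the right if $K=2$. This proves (a).

Under randomization alone, $c=1$ and $\E\Delta=0$, so $G\ge0$ and $\bar\delta\ge0$. Replacing $M^*$ with $K-1-M^*$ preserves admissibility and negates $\delta$. For a binary outcome, $\Delta+\tau$ equals $1$, $0$ and $-1$ with probabilities $a$, $1-a-b$ and $b$, and $\tau=a-b$. The ratio $G(q)/\{q(1-q)\}$ is thus $(1-\tau)/(1-q)$ on $(0,a]$, $a/q+b/(1-q)$ on $[a,1-b]$, and $(1+\tau)/q$ on $[1-b,1)$. These pieces are increasing, convex and decreasing. The maximum is at $q=a$ or $q=1-b$, which gives (b).
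\end{proof}

\subsection{Couplings, grids and greedy tables}

Fix an arm $t$, drop it from the notation, and write $M^\circ=M(t)$, $Y^\circ=Y(t)$ and $Y^*=Y^*(t)$. A \emph{coupling} is a joint law of $X$, $\xi=(M^*,Y^\circ)$ and $\zeta=(M^\circ,Y^*)$ under which $X$ has its observed law and, given $X$, $\xi$ has law $\lambda$ and $\zeta$ has law $\nu$. In the post-test design we omit $Y^\circ$, and $\xi=M^*$ has law $\mu$. A coupling is \emph{feasible} if $M^*\le M^\circ$ and, when Assumption~\ref{a:prime} is maintained, $Y^*\le Y^\circ$.

Any feasible couplings for the two arms combine into an admissible population, by making the arms independent given $(X,M^*)$. Assumption~\ref{a:stab} needs no separate treatment, since $M(0)\ge M^*$ and equality of their laws force $M(0)=M^*$. We may therefore optimize one arm at a time. When $\mu$ is identified, $\delta_w$ is linear under mixing of admissible populations, so it takes every value between two attained values.

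The grid $\Gamma_n=\{k2^{-n}:|k|\le n2^n\}$ cuts the line into finitely many \emph{cells}, each open on the left and closed on the right. A coupling is \emph{$n$-feasible} if the required inequalities hold between the cells of the variables.

\begin{lemma}\label{l:limit}
Let $f$ and $g$ be Borel functions, and let $Q_n$ be $n$-feasible couplings. There is a feasible coupling $Q$ such that, for all $s$ and $y$,
\[
Q\{f(M^*)\ge s,\,g(Y^*)\ge y\}\ge\liminf_nQ_n\{f(M^*)\ge s,\,g(Y^*)\ge y\}.
\]
\end{lemma}

\begin{proof}
The laws of $(X,\xi,f(M^*),\zeta,g(Y^*))$ have fixed one-dimensional marginals, so a subsequence converges weakly. The blocks $(X,\xi,f(M^*))$ and $(X,\zeta,g(Y^*))$ have fixed laws. Hence the limit is a coupling, and its two extra coordinates still equal $f(M^*)$ and $g(Y^*)$.

For dyadic $c$, the open set $\{M^\circ<c<M^*\}$ is $Q_n$-null once $c\in\Gamma_n$, so it is null in the limit. The same holds for $\{Y^\circ<c<Y^*\}$ under Assumption~\ref{a:prime}. Thus the limit is feasible. The inequality is the portmanteau theorem for closed sets.
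\end{proof}

To build $Q_n$, we partition the values of $\xi$ into finitely many \emph{rows} and those of $\zeta$ into finitely many \emph{columns}, refining the cells of the constrained variables. A row--column pair is \emph{allowed} if its cells satisfy the required inequalities. Given $X$, a \emph{table} is a nonnegative array on the allowed pairs whose margins are the conditional probabilities of the rows and columns.

Every feasible coupling induces a table for almost every $X$. Conversely, a table that is measurable in $X$ yields an $n$-feasible coupling. We draw a pair from the table, and then draw $\xi$ and $\zeta$ independently from their conditional laws within that row and column.

Given an ordering of the allowed pairs, the \emph{greedy array} visits them in turn and gives each the smaller of the remaining row and column masses. It is continuous in the margins, and hence measurable in $X$. The next lemma is Hoffman's (1963) criterion with forbidden pairs.

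\begin{lemma}\label{l:monge}
Suppose that whenever $(i,j)$ precedes both $(i,j')$ and $(i',j)$, the pair $(i',j')$ is allowed and $\gamma_{ij}+\gamma_{i'j'}\ge\gamma_{ij'}+\gamma_{i'j}$. If a table exists, then the greedy array is a table and maximizes $\sum\gamma_{ij}\pi_{ij}$ over tables $\pi$.
\end{lemma}

\begin{proof}
Let $\pi$ be the lexicographically largest maximizer. Suppose that it first differs from the greedy array at $(i,j)$. Then $\pi_{ij}$ is below both remaining masses, so $\pi$ is positive at later pairs $(i,j')$ and $(i',j)$. Move a small amount from these pairs to $(i,j)$ and $(i',j')$. The result is a lexicographically larger maximizer, a contradiction.
\end{proof}

\subsection{Bounds under moderator monotonicity}\label{app:main}

By right-continuity, the endpoints in \eqref{e:L} may be taken dyadic or infinite, so $L$ is measurable in $X$.

\begin{proof}[Proof of Proposition~\ref{p:main}(a)]
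Condition on $X$ and let $I=(a,b]$. A respondent with $M^*\in A\cap I$ and $Y^*\notin B$ has either $M^\circ\in I$ or $M^*\le b<M^\circ$. The latter event has probability $W(b)$. Hence
\[
\P(M^*\in A\cap I,\,Y^*\in B\mid X)\ge\mu(A\cap I)-\nu(M\in I,Y\notin B)-W(b).
\]
Summing over disjoint intervals shows that $L$ is a valid lower bound.

To attain it, let $I_k=(c_{k-1},c_k]$, $k=1,\dots,N$, be the cells of $\Gamma_n$. Rows record the cell of $M^*$ and whether $M^*\in A$. Columns record the cell of $M^\circ$ and whether $Y^*\in B$. Put $\alpha_k=\mu(A\cap I_k)$ and $\rho_k=\nu(M\in I_k,Y\notin B)$.

We fill a table in steps $k=N,\dots,1$, keeping a pool of unassigned column mass. Let $z_k$ be the mass with $Y^*\notin B$ left in the pool after step $k$, with $z_{N+1}=0$. At step $k$, add the columns with $M^\circ\in I_k$. The pool then has mass $\mu(I_k)+W(c_{k-1})$, of which $z_{k+1}+\rho_k$ has $Y^*\notin B$. The row of $I_k$ inside $A$ takes mass with $Y^*\notin B$ as far as possible, and the row outside $A$ takes mass with $Y^*\in B$ as far as possible. Any shortfall is filled with the other kind. Within a kind, mass is taken proportionally from the columns in the pool. The two shortfalls are
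\[
e_k=(\alpha_k-z_{k+1}-\rho_k)^+,\qquad f_k=(z_{k+1}+\rho_k-\alpha_k-W(c_{k-1}))^+.
\]
Since $W\ge0$, the pool is large enough and at most one shortfall is positive. Moreover,
\begin{equation}\label{e:rec}
z_k=z_{k+1}+\rho_k-\alpha_k+e_k-f_k.
\end{equation}
Thus $e_k>0$ implies $z_k=0$, and $f_k>0$ implies $z_k=W(c_{k-1})$. The resulting table gives mass $\sum_ke_k$ to $\{M^*\in A,Y^*\in B\}$.

Divide the steps into runs, ending a run after each step with $f_k>0$. If a run begins at step $l$, then $z_{l+1}=W(c_l)$. This includes $l=N$, where both sides vanish. In a run with a positive $e$, let $k$ be the last step at which $e$ is positive. Then $f$ vanishes on steps $l,\dots,k$, and $z_k=0$. Summing \eqref{e:rec} gives
\[
\sum_{h=k}^le_h=\sum_{h=k}^l(\alpha_h-\rho_h)-W(c_l).
\]
The right side is the term of \eqref{e:L} for the interval $(c_{k-1},c_l]$. Different runs give disjoint intervals, so $\sum_ke_k\le L(A,B)$.

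We thus have $n$-feasible couplings with $Q_n(M^*\in A,Y^*\notin B)\ge\E[\mu(A)-L(A,B)]$. Lemma~\ref{l:limit}, with $f=\1_A$ and $g=\1_{B^c}$, gives a feasible coupling with the same property. It attains $\E L(A,B)$. Replacing $B$ with $B^c$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of \eqref{e:upper}]
Let $A=(m,\infty)$. Intersecting each interval with $A$, and dropping those that become empty, does not lower the sum in \eqref{e:L}. For $a\ge m$, the term for $(a,b]$ equals $\ell(a)-h(b)$, where
\[
\ell(a)=S(a)-\nu(M>a,Y\notin B),\qquad h(b)=\nu(M>b,Y\in B).
\]
Number the intervals from left to right. Then $\ell(a_{j+1})=h(a_{j+1})-W(a_{j+1})\le h(b_j)$, so the sum is at most $\ell(a_1)$. This is the value of the single interval $(a_1,\infty)$, and the empty family has value $\ell(\infty)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}(b)]
Hoeffding's identity (Lehmann 1966, Lemma 2) states that, for square-integrable $\eta_1$ and $\eta_2$,
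\[
\Cov(\eta_1,\eta_2)=\iint\{\P(\eta_1>s,\eta_2>y)-\P(\eta_1>s)\P(\eta_2>y)\}\,ds\,dy.
\]
With part (a), it shows that the bounds are valid. The integrals converge because the pointwise bounds lie between the values for the antitone and comonotone couplings.

It remains to find a feasible coupling that maximizes $\P(w(M^*)>s,Y^*>y)$ for all $s$ and $y$. Applying this result to $-Y^*$, and taking one-sided limits in $y$, gives a simultaneous minimizer.

Let rows record the cells of $M^*$ and $w(M^*)$. Keep the rows that contain a point of $\cM$, and choose such a point $m_i$ in each. Let columns record the cell of $M^\circ$ and the cell of $Y^*$ (its value, if $Y^*$ is binary), with a representative outcome $y_j$. For $s,y\in\Gamma_n$, the indicator of the event of interest is
\[
\gamma_{ij}=\1\{w(m_i)>s\}\,\1\{y_j>y\}.
\]
The inequality in Lemma~\ref{l:monge} holds for all such $s$ and $y$ whenever
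\begin{equation}\label{e:sign}
\{w(m_i)-w(m_{i'})\}(y_j-y_{j'})\ge0.
\end{equation}

Suppose first that $w$ is a record score. Order the pairs row by row, in decreasing order of $m_i$. Each $w(m_i)$ is at least all the scores of later rows, or at most all of them. Scan row $i$ in decreasing order of $y_j$ in the first case, and in increasing order otherwise. If $(i,j)$ precedes $(i,j')$ and $(i',j)$, then \eqref{e:sign} holds. Also $m_{i'}<m_i$, so $(i',j')$ is allowed because $(i,j')$ is.

Suppose instead that the outcome is binary. Order the pairs column by column, in increasing order of the moderator cell. Scan a column with the higher outcome in decreasing order of $w(m_i)$, and the other columns in increasing order. Again \eqref{e:sign} holds. The moderator cell of $j'$ is at least that of $j$, so $(i',j')$ is allowed because $(i',j)$ is.

In both cases the ordering does not depend on $s$ or $y$. By Lemma~\ref{l:monge}, the greedy table gives a coupling $Q_n$ that does at least as well as every feasible coupling $P$ at all $s,y\in\Gamma_n$. Take $Q$ from Lemma~\ref{l:limit}, with $f=w$ and $g$ the identity. For dyadic $s'>s$ and $y'>y$,
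\[
Q(w>s,Y^*>y)\ge Q(w\ge s',Y^*\ge y')\ge P(w>s',Y^*>y').
\]
Letting $s'\downarrow s$ and $y'\downarrow y$ shows that $Q$ is a simultaneous maximizer. By part (a), its values are $\E U(A_s,B_y)$. Combining the maximizer in one arm with the minimizer in the other attains each endpoint.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}(c)]
Take $m',m''<m$ with $w(m')<w(m)<w(m'')$. Let $M^*=M(0)$ be uniform on these three points, and let $Y^*(0)=0$. Let $(M(1),Y^*(1))$ be uniform on $(m,0)$, $(\max\{m',m''\},1)$ and $(m,2)$. The only forbidden match is between $M^*=m$ and outcome $1$.

Assigning outcomes $(1,0,2)$ to $(m',m,m'')$ is feasible, and so is assigning $(0,2,1)$. The second assignment gives the comonotone value $2/3$ to the event $\{M^*\in\{m,m''\},\,Y^*(1)\ge1\}$. The first gives the comonotone value $1/3$ to the other three nontrivial events $\{M^*\in A_s,\,Y^*(1)>y\}$. Hence $\delta_U(w)$ is the comonotone covariance. Attaining it requires all four values at once, which forces the forbidden assignment $(0,1,2)$. The set of tables is compact, so the supremum of $\delta_w$ is strictly smaller.
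\end{proof}

\subsection{Bounds with limited violations}

\begin{proof}[Proof of Proposition~\ref{p:sens}]
For $u\ge m$, we have
\[
\P(M^*>m,Y^*>y)\le\nu(M>u,Y>y)+\epsilon+S(m)-S(u).
\]
With the marginal bounds $S(m)$ and $R(y)$, this shows that the upper expression is valid.

Since $W\ge0$, a monotone coupling exists. Proposition~\ref{p:main}(b) gives one that attains $U=U(A,B_y)$ for all $y$. Sort its outcomes with $M^*>m$ in increasing order, as $p(v)$, and those with $M^*\le m$ in decreasing order, as $o(v)$. For every $v<\min\{\epsilon,S(m),1-S(m)\}$ with $o(v)>p(v)$, exchange the values of $\xi$ between the two respondents at position $v$. One member of each pair has $M^*$ lowered and still satisfies monotonicity, so the violators have mass at most $\epsilon$.

The probability of $\{M^*>m,Y^*>y\}$ rises by the measure of $\{v<\epsilon:p(v)\le y<o(v)\}$. This measure is $\min\{\epsilon,\,S(m)-U,\,R(y)-U\}$. Thus the upper expression is attained for all $y$. The lower expression follows by using $-Y^*$, and Hoeffding's identity completes the proof.
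\end{proof}

\subsection{Bounds under both monotonicity assumptions}

\begin{proof}[Proof of Proposition~\ref{p:both}]
\emph{Validity.} Condition on $X$. For a staircase $D$, every respondent has $\xi\notin D$ or $\zeta\in D$, which gives $\bar U$. For any $u$,
\[
\P(M^*>m,Y^*>y)\ge S(u)-\P(M^*>u,Y^*\le y)-\P(u<M^*\le m,Y^*>y).
\]
Using $M^*\le M^\circ$ in the second term and $Y^*\le Y^\circ$ in the third gives the first supremum in $\bar L$. The model is unchanged if we exchange the moderator with the outcome and $\lambda$ with $\nu$. This symmetry gives the second supremum.

\emph{Part (a).} Let rows record the cells of $(M^*,Y^\circ)$, and columns those of $(M^\circ,Y^*)$. Order the rows by decreasing moderator cell, and scan each row by decreasing outcome cell of the column. Suppose that $(i,j)$ precedes $(i,j')$ and $(i',j)$. The moderator cell of $i'$ is at most that of $i$, which is at most that of $j'$. The outcome cell of $j'$ is at most that of $j$, which is at most that of $i'$. So $(i',j')$ is allowed, and Lemma~\ref{l:monge} with $\gamma=0$ shows that the greedy array is a table.

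Fix $m,y\in\Gamma_n$. Let $\mathcal R$ be the rows with $M^*>m$, and $\mathcal C$ the columns with $Y^*>y$. The rows of $\mathcal R$ come first, and within each of them the columns of $\mathcal C$ come first. Hence the greedy table restricted to $\mathcal R\times\mathcal C$ is the greedy array for that block alone.

We claim that it has the largest total mass among arrays on the allowed pairs of the block whose margins do not exceed the given ones. To see this, append to the block a last row of mass $\nu(\mathcal C)$ and a last column of mass $\lambda(\mathcal R)$, both allowed with everything. The arrays in question are then the restrictions of tables. Set $\gamma=1$ on the block and $\gamma=0$ elsewhere. The hypothesis of Lemma~\ref{l:monge} still holds, which proves the claim.

By the max-flow min-cut theorem, this largest mass equals $\lambda(\mathcal R\setminus\mathcal R_0)+\nu(\mathcal C_0)$ for some $\mathcal R_0\subseteq\mathcal R$, where $\mathcal C_0$ consists of the columns of $\mathcal C$ allowed with some row of $\mathcal R_0$. To the row $(c,c']\times(d,d']$ attach the quadrant $(c,\infty)\times(-\infty,d']$, and let $D$ be the union of these quadrants over $\mathcal R_0$. Then $D$ contains the rows of $\mathcal R_0$ and meets $\mathcal C$ exactly in $\mathcal C_0$. So the greedy table gives the block mass at least $\bar U(m,y)$.

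Lemma~\ref{l:limit} now yields a feasible $Q$ with $Q(M^*>m,Y^*>y)\ge\E\bar U(m',y')$ for all dyadic $m'>m$ and $y'>y$. From the definition,
\[
\bar U(m',y')\ge\bar U(m,y)-\mu((m,m'])-\nu(y<Y\le y').
\]
Letting $m'\downarrow m$ and $y'\downarrow y$ proves (a).

\emph{Part (b).} By the symmetry above, we may suppose that the outcomes lie in $\{0,1\}$. Only $y\in[0,1)$ needs attention. For $y<0$ and $y\ge1$, the choices $u=m$ and $u=\infty$ give the exact values. Condition on $X$, and put
\[
\kappa=\lambda(M\in\cdot\,,Y=1),\qquad\ell(u)=S(u)-\nu(M>u,Y=0),\qquad\Lambda(m)=\sup_u\{\ell(u)-\kappa((u,m])\}.
\]
The supremum may be taken over rational or infinite $u$, so $\Lambda$ is measurable in $X$. For $m<m'$, comparing the suprema term by term gives $0\le\Lambda(m)-\Lambda(m')\le\kappa((m,m'])$. Taking $u=m$ and $u=\infty$, and using validity in an admissible population, gives
\[
\max\{\ell(m),0\}\le\Lambda(m)\le\nu(M>m,Y=1).
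\]
Thus $\Lambda(m)=\chi((m,\infty))$ for a measure $\chi\le\kappa$ with total mass $\nu(Y=1)$.

The last display also says that $\chi$ is stochastically dominated by $\nu(M\in\cdot\,,Y=1)$, and that $\mu-\chi$ is stochastically dominated by $\nu(M\in\cdot\,,Y=0)$. Take the part $\chi$ of the pre-test respondents with $Y^\circ=1$, and match it by moderator quantiles with the post-test respondents who have $Y^*=1$. Match the remaining respondents in the same way. This coupling is feasible and attains $\Lambda(m)$ for all $m$. Since $\Lambda\le\bar L$ and $\bar L$ is valid, it attains $\bar L$. The statement about $\delta_w$ follows from Hoeffding's identity, because the level sets of a nondecreasing score are half-lines intersected with $\cM$.

\emph{Part (c).} Let $(M^*,Y^\circ)$ be uniform on $(0,1),(1,2),(2,2)$, and let $(M^\circ,Y^*)$ be uniform on $(1,0),(2,1),(2,2)$. A match is allowed exactly when $|M^*-Y^*|\le1$. We have $H(0,0)=1/3+\P(M^*=Y^*=0)$ and $H(1,1)=\P(M^*=Y^*=2)$. Assigning outcomes $(1,0,2)$ to $M^*=0,1,2$ makes $\P(M^*=Y^*=0)$ zero. Assigning $(0,2,1)$ makes $\P(M^*=Y^*=2)$ zero. If both were zero, everyone with $M^*\in\{0,2\}$ would have $Y^*=1$. This contradicts $\P(Y^*=1)=1/3$.
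\end{proof}

\subsection{Estimation error}

\begin{proof}[Proof of Proposition~\ref{p:inf}]
Define $d_*=\sup_u|\hat S(u)-S(u)|$ and
\[
d_t^+=\int_0^1\sup_u|(\hat\nu_t-\nu_t)(M>u,Y>y)|\,dy,
\]
and define $d_t^-$ in the same way with $Y\le y$. By \eqref{e:upper}, with $A=(m,\infty)$ and $B=B_y$,
\begin{align*}
U_t-S(m)R_t(y)&=\inf_{u\ge m}\{\nu_t(M>u,Y>y)-S(u)\}+S(m)\{1-R_t(y)\},\\
L_t-S(m)R_t(y)&=\sup_{u\ge m}\{S(u)-\nu_t(M>u,Y\le y)\}-S(m)R_t(y).
\end{align*}
The error in $R_t(y)$ is the case $u=-\infty$ of either supremum defining $d_t^\pm$. Integrating over $[0,1]^2$ gives
\[
|\hat N_U-N_U|\le4d_*+2d_1^++2d_0^-,\qquad|\hat N_L-N_L|\le4d_*+2d_1^-+2d_0^+.
\]
Hoeffding's identity gives $\Var(M^*)=\iint_{[0,1]^2}S(m\vee m')\{1-S(m\wedge m')\}\,dm\,dm'$, so $|\hat\sigma^2-\Var(M^*)|\le2d_*$.

For fixed $y$, the supremum in $d_t^+$ is at most the uniform error of one empirical distribution function. It is that of the variable equal to $M$ when $Y>y$ and to $-1$ otherwise. The same argument applies to $d_t^-$ and $d_*$. With at least $n$ observations, such an error exceeds $z$ with probability at most $2e^{-2nz^2}$ (Massart 1990), so its second moment is at most $1/n$. By Minkowski's inequality, each of the five statistics has root mean square at most $1/\sqrt n$. This proves the first claim.

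Changing one observation in a group of size $n'\ge n$ changes each statistic based on that group by at most $1/n'$. By the bounded differences inequality (McDiarmid 1989), each statistic exceeds its mean by more than $z$ with probability at most $e^{-2nz^2}$. Hence all five are at most $r$ with probability at least $1-\alpha$. On this event, the stated set contains $[N_L,N_U]/\Var(M^*)$.
\end{proof}

\end{document}
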